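\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,epigraph,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\ex}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Lam}{\Lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{A Short Derivation of the Gradient Flows\\ for In-Context Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained derivation of the gradient flow of linear in-context learning with all weights trained, the system studied by Lu, Lu and Nowicki. One Gaussian identity yields the loss in closed form, and the equations follow by differentiation. The result corrects nine coefficients in the original formulae. We then recover the critical points and their stability in the two special cases treated by those authors, by completing a square and by introducing an angle.
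\end{abstract}

\end{frontmatter}

\epigraph{Pauca sed matura.}{\textit{Motto of Carl Friedrich Gauss}}

\section{Introduction}

A model learns in context when it answers a query from examples placed in its input, while its weights stay fixed. The basic tractable example is one layer of linear attention trained on random linear regression problems~\cite{ZFB}. Its training is usually studied with two of the four relevant blocks of weights set to zero. The main theorem of Lu, Lu and Nowicki~\cite[Theorem~3.1]{LLN} removes this restriction and gives explicit differential equations for all four blocks.

\subsection{Our Goals}

We aim at \emph{a short proof of that theorem}, for every dimension, prompt length and covariance matrix, and for arbitrary weights.

The proof in~\cite{LLN} differentiates first and averages afterwards. Each of the four gradients is expanded in coordinates, which leaves about thirty nonzero expectations of sums over as many as eight indices. We average first, so there is only one scalar to compute. For a fixed task, the prediction error splits into three orthogonal parts: the sampling noise of the examples, a part linear in the query, and a cubic Hermite polynomial in the query. No cross terms arise. The average over the task then needs only the covariance of two quadratic polynomials.

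\subsection{Our Contributions}

\begin{enumerate}
\item Theorem~\ref{thm:main} gives the complete system. Its only probabilistic input is the Gaussian Parseval identity, which we prove in three lines.
\item The formulae printed in~\cite{LLN} need correction: for $d\ge2$ they are in general not the gradient of any function (Remark~\ref{rem:false}). What we prove is therefore the corrected theorem, in the same generality. Nine coefficients change, and neither special case studied in~\cite{LLN} is affected.
\item Theorems~\ref{thm:simplified} and~\ref{thm:1D} recover the other three theorems of~\cite{LLN}, numbered 4.1, 5.1 and 5.2 there, without the determinant recursion or the principal minors used in their proofs.
\end{enumerate}

\subsection{Previous Works}

The closest work is~\cite{LLN}, to which the statements are due. We know of no other derivation of the complete system.

Zhang, Frei and Bartlett~\cite{ZFB} analyze the same model on the invariant subspace where the off-diagonal blocks vanish. They compute the loss there and prove convergence from suitable balanced initial points. The matrix $\Gamma$ and the completed square in Sec.~\ref{sec:simplified} come from their work.

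Ahn et al.~\cite{ACDS} and Mahankali, Hashimoto and Ma~\cite{MHM} find global minimizers when the query is not allowed to attend to itself. Zhang, Wu and Bartlett~\cite{ZWB} extend this to tasks with nonzero mean. Whitening the inputs and integrating out the query, as we do below, are standard steps in this line of work; see~\cite{MHM}. Masking the query removes the cubic term, which is responsible for the sixth moments in~\cite{LLN}. More recently, Bai and Huang~\cite{BH} solve the gradient flow of the empirical loss with the value matrix fixed, in which case the equations are linear.

Our tools are classical. Lemma~\ref{lem:parseval} is Parseval's identity for Hermite expansions, with the coefficients written as in Stroock's formula~\cite{Stroock}. The conserved quantity in Remark~\ref{rem:kappa} is the usual balancedness invariant~\cite{DHL,ZFB}.

\subsection{Organization of the Paper}

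Sec.~\ref{sec:prelim} sets up the model, and Sec.~\ref{sec:system} proves the main theorem. The two special cases occupy Sec.~\ref{sec:simplified} and Sec.~\ref{sec:1D}, and Sec.~\ref{sec:conclusions} concludes. The appendix compares our formulae with those of~\cite{LLN}; no proof depends on it.

\section{Preliminaries and Notations}
\label{sec:prelim}

Fix $d,N\ge1$ and a positive semidefinite $d\times d$ matrix $\Lam$. Let the inputs $x_1,\dots,x_N,x_q\sim\mathcal N(0,\Lam)$ and the task $w\sim\mathcal N(0,I)$ be independent. The weights are $U\in\Real^{d\times d}$, $z,Z\in\Real^d$ and $v\in\Real$. The prompt, the prediction and the loss are
\begin{gather}
E=\begin{pmatrix}x_1&\cdots&x_N&x_q\\ w^\top x_1&\cdots&w^\top x_N&0\end{pmatrix},\nonumber\\
\hat y=\frac1N\,(z^\top,v)\,EE^\top\begin{pmatrix}U\\ Z^\top\end{pmatrix}x_q,
\qquad
L=\frac12\,\ex(\hat y-w^\top x_q)^2. \label{eq:model}
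\end{gather}
The factor $\frac12$ is the one used in the derivative calculations of~\cite{LLN}. The factor $\frac14$ in equation~(1) there would only rescale time.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the entrywise Euclidean inner product and norm of vectors, matrices and tensors. The constants of the problem are
\begin{gather*}
\ep=1/N,\qquad \tau=\tr\Lam,\qquad \sigma=\tr(\Lam^2),\\
\Gamma=(1+\ep)\Lam+\ep\tau I,\qquad \beta=(1+2\ep)(\tau^2+2\sigma).
\end{gather*}

\begin{lem}\label{lem:parseval}
Let $f,h$ be polynomials in a standard normal vector $g$, and let $\nabla^k$ denote the tensor of partial derivatives of order $k$. Then
\begin{equation}\label{eq:parseval}
\ex[fh]=\sum_{k\ge0}\frac1{k!}\,\langle\ex\nabla^kf,\ \ex\nabla^kh\rangle .
\end{equation}
\end{lem}

\begin{proof}
We have $\ex\nabla^ke^{s^\top g}=e^{|s|^2/2}s^{\otimes k}$. So for $f=e^{s^\top g}$ and $h=e^{t^\top g}$ both sides equal $e^{|s+t|^2/2}$. Comparing Taylor coefficients in $s$ and $t$ gives~\eqref{eq:parseval} for monomials, and bilinearity does the rest.
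\end{proof}

For quadratic polynomials, the terms $k=1,2$ give
\begin{equation}\label{eq:cov}
\cov\big(l_1^\top g+g^\top X_1g,\ l_2^\top g+g^\top X_2g\big)=l_1^\top l_2+\langle X_1,X_2+X_2^\top\rangle .
\end{equation}

\section{System of Differential Equations for the Gradient Flow}
\label{sec:system}

We absorb the covariance into the weights by setting
\[
a=\Lam^{1/2}z,\qquad b=\Lam^{1/2}Z,\qquad M=\Lam^{1/2}U\Lam^{1/2}.
\]
This substitution is never inverted, so $\Lam$ may be singular. We also put
\[
P=M+M^\top,\qquad W=\cT(M),\qquad \cT(X)=X+\ep\big(X+X^\top+(\tr X)I\big).
\]

\subsection{Closed Form of the Loss Function}

We first hold the task fixed. Let $u=\Lam^{1/2}w$, $p=a+vu$ and $K=M+ub^\top$.

\begin{lem}\label{lem:task}
The prediction error $r=\hat y-w^\top x_q$ satisfies
\begin{align}
\ex[r^2\mid w]={}&|K^\top p-u+(W-M)^\top a|^2+\ep|K^\top p|^2+\ep|p|^2|K|^2\nonumber\\
&+\ep^2\big(|Pa|^2+\tfrac12|a|^2|P|^2\big).\label{eq:task}
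\end{align}
\end{lem}

\begin{proof}
Fix $w$, and write $x_n=\Lam^{1/2}g_n$ and $x_q=\Lam^{1/2}g$ with $g_1,\dots,g_N,g$ independent standard normal vectors. Summing over the columns of $E$ in~\eqref{eq:model} gives
\[
r=\ep\sum_{n=1}^N(p^\top g_n)(g_n^\top Kg)+\ep(a^\top g)(g^\top Mg)-u^\top g .
\]
Given $g$, the $N$ summands are independent with mean $p^\top Kg$. By~\eqref{eq:cov} with $X_1=X_2=p(Kg)^\top$, each has variance $(p^\top Kg)^2+|p|^2|Kg|^2$. The conditional variance of $r$ therefore averages to $\ep|K^\top p|^2+\ep|p|^2|K|^2$.

It remains to add $\ex f^2$, where
\[
f(g)=(K^\top p-u)^\top g+\ep(a^\top g)(g^\top Mg)
\]
is the conditional mean of $r$. This is an odd cubic, so only $k=1$ and $k=3$ contribute to~\eqref{eq:parseval}. We have
\begin{align*}
\ex\nabla f&=K^\top p-u+\ep\big((\tr M)a+Pa\big)=K^\top p-u+(W-M)^\top a,\\
\partial_i\partial_j\partial_\ell f&=\ep(a_iP_{j\ell}+a_jP_{i\ell}+a_\ell P_{ij}).
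\end{align*}
The last tensor has squared norm $\ep^2(3|a|^2|P|^2+6|Pa|^2)$. Dividing it by $3!$ gives the last term of~\eqref{eq:task}.
\end{proof}

Next we average over the task.

\begin{lem}\label{lem:loss}
The loss is given by
\begin{align}
2L={}&\tau-2v\tr(\Lam M)-2a^\top\Lam b+v^2\tr(M^\top\Gamma M)+|b|^2a^\top\Gamma a\nonumber\\
&+\beta v^2|b|^2+2v\,a^\top Rb+a^\top Qa,\label{eq:loss}
\end{align}
where
\begin{align*}
R&=\tau W+(\Gamma+2\ep\Lam)M,\\
Q&=WW^\top+\ep\big(MM^\top+|M|^2I\big)+\ep^2\big(P^2+\tfrac12|P|^2I\big).
\end{align*}
\end{lem}

\begin{proof}
With $C=vM+ab^\top$, the random quantities in~\eqref{eq:task} are
\begin{align*}
K^\top p&=M^\top a+C^\top u+v|u|^2b,\\
|p|^2&=|a|^2+2v\,a^\top u+v^2|u|^2,\\
|K|^2&=|M|^2+2(Mb)^\top u+|b|^2|u|^2 .
\end{align*}
Since $|u|^2=w^\top\Lam w$, we have $\ex|u|^2=\tau$, and~\eqref{eq:cov} gives
\[
\cov\big(l_1^\top u+c_1|u|^2,\ l_2^\top u+c_2|u|^2\big)=l_1^\top\Lam l_2+2\sigma c_1c_2 .
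\]
The mean of a product is the product of the means plus the covariance. Hence the means of $|K^\top p-u+(W-M)^\top a|^2$, $|K^\top p|^2$ and $|p|^2|K|^2$ are, in this order,
\begin{alignat*}{3}
&|W^\top a+\tau vb|^2&&+\tr\big((C-I)^\top\Lam(C-I)\big)&&+2\sigma v^2|b|^2,\\
&|M^\top a+\tau vb|^2&&+\tr(C^\top\Lam C)&&+2\sigma v^2|b|^2,\\
&(|a|^2+\tau v^2)(|M|^2+\tau|b|^2)&&+4v\,a^\top\Lam Mb&&+2\sigma v^2|b|^2 .
\end{alignat*}
Add these lines with weights $1,\ep,\ep$, together with the last term of~\eqref{eq:task}. The sum is~\eqref{eq:loss}, because $\tr(\Lam C)=v\tr(\Lam M)+a^\top\Lam b$ and
\[
\tr(C^\top\Lam C)=v^2\tr(M^\top\Lam M)+2v\,a^\top\Lam Mb+|b|^2a^\top\Lam a.\qedhere
\]
\end{proof}

\subsection{The Complete System}

All that is left is to differentiate a polynomial.

\begin{thm}\label{thm:main}
For all $d,N\ge1$ and every covariance matrix $\Lam$, the gradient flow of the loss~\eqref{eq:model} is
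\[
\dot v=-L_v,\quad \dot z=-\Lam^{1/2}L_a,\quad \dot Z=-\Lam^{1/2}L_b,\quad \dot U=-\Lam^{1/2}L_M\Lam^{1/2},
\]
where
\begin{align*}
L_v={}&v\tr(M^\top\Gamma M)+\beta v|b|^2+a^\top Rb-\tr(\Lam M),\\
L_a={}&Qa+|b|^2\Gamma a+vRb-\Lam b,\\
L_b={}&(a^\top\Gamma a+\beta v^2)b+vR^\top a-\Lam a,\\
L_M={}&v^2\Gamma M-v\Lam+v(\Gamma+2\ep\Lam)ab^\top+\cT\big(aa^\top W+\tau v\,ab^\top\big)\\
&+\ep\big(aa^\top M+|a|^2M\big)+\ep^2\big(aa^\top P+Paa^\top+|a|^2P\big).
\end{align*}
\end{thm}

\begin{proof}
By the chain rule, it suffices to show that these four expressions are the gradients of $L$ in $v,a,b,M$. The first three are read off from~\eqref{eq:loss}, since $Q$ and $R$ depend only on $M$, and $Q$ is symmetric.

For the fourth, regard $M,W,P$ as separate arguments in~\eqref{eq:loss}. The gradients of $L$ in these arguments are, respectively,
\begin{gather*}
v^2\Gamma M-v\Lam+v(\Gamma+2\ep\Lam)ab^\top+\ep(aa^\top M+|a|^2M),\\
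aa^\top W+\tau v\,ab^\top,\qquad \tfrac12\ep^2(aa^\top P+Paa^\top+|a|^2P).
\end{gather*}
The linear maps $M\mapsto W$ and $M\mapsto P$ are self-adjoint. So we apply them to the second and third gradients and add the first, which gives $L_M$.
\end{proof}

\begin{rem}\label{rem:false}
The need to correct~\cite{LLN} can be seen without our calculation. Take $\Lam=I$, $U=0$ and $z=0$. Equations (6) and (8) there become
\[
\frac{\partial L}{\partial v}=\Big[d^2+\frac{2(N+3)}Nd\Big]v|Z|^2,\qquad
\frac{\partial L}{\partial Z}=\Big[\frac{N+4}Nd^2+\frac{2(N+1)}Nd\Big]v^2Z .
\]
Equality of mixed partial derivatives forces the brackets to agree, but they differ by $4d(d-1)/N$. Both should be $\beta=(N+2)(d^2+2d)/N$.
\end{rem}

\begin{rem}\label{rem:kappa}
The prediction is unchanged when $(z,v)$ is multiplied and $(U,Z)$ is divided by the same $c\neq0$. Differentiating at $c=1$ gives $\langle\nabla L,\nabla\kappa\rangle=0$, where
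\[
\kappa=v^2+|z|^2-|U|^2-|Z|^2 .
\]
Thus the level sets of $\kappa$, called leaves, are invariant. Differentiating once more shows that $\nabla^2L\,\nabla\kappa=0$ at a critical point, so the normal to the leaf is a neutral direction.
\end{rem}

\section{Analysis of the System with $Z=z=0$}
\label{sec:simplified}

Both $L_a$ and $L_b$ vanish on the subspace $Z=z=0$, so it is invariant, and we restrict the flow to it. Assume $\Lam\ne0$, which makes $\Gamma$ invertible. The linearization at a critical point is $-\nabla^2L$. It is symmetric, so its eigenvalues are real.

\begin{thm}[{\cite[Theorem~4.1]{LLN}}]\label{thm:simplified}
The critical points are of two types.
\begin{itemize}
\item[$A$:] $v\ne0$ and $\Lam(v\Gamma U-I)\Lam=0$. All eigenvalues are nonpositive, and the normal to the leaf has eigenvalue zero. If $\Lam$ is positive definite, this eigenvalue is simple and the point is an attractor in its leaf.
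\item[$B$:] $v=0$ and $\tr(\Lam^2U)=0$. The point is a degenerate saddle with one positive, one negative and $d^2-1$ zero eigenvalues.
\end{itemize}
\end{thm}

\begin{proof}
The form $\langle X,Y\rangle_*=\tr(X^\top\Lam\Gamma Y\Lam)$ is symmetric and positive semidefinite, and it is definite when $\Lam$ is. By~\eqref{eq:loss},
\[
L=\tfrac12\|vU-\Gamma^{-1}\|_*^2+\text{const}.
\]
If $v\neq0$, the derivative in $U$ vanishes exactly when $\langle vU-\Gamma^{-1},\cdot\rangle_*=0$, and then so does the derivative in $v$. If $v=0$, the derivative in $U$ vanishes and the one in $v$ is $-\tr(\Lam^2U)$. This gives the two types. The Hessian form in the direction $(\Delta,h)$ is
\[
\|v\Delta+hU\|_*^2+2h\langle vU-\Gamma^{-1},\Delta\rangle_* .
\]

At a point of type $A$ only the square remains. It vanishes on the line through $(-U,v)=\frac12\nabla\kappa$. If $\Lam$ is positive definite, it vanishes nowhere else, so the linearization is negative definite on the tangent space of the leaf.

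At a point of type $B$ the form is $h^2\|U\|_*^2-2h\tr(\Lam^2\Delta)$. This is the product of the linearly independent linear forms $h$ and $h\|U\|_*^2-2\tr(\Lam^2\Delta)$. It therefore has rank two and signature $(1,1)$.
\end{proof}

\section{Analysis of the System with $d=1$}
\label{sec:1D}

Let $d=1$ and $\Lam=\lambda>0$. After multiplying the weights by $\sqrt\lambda$ and time by $\lambda^2$, we may take $\lambda=1$. Then~\eqref{eq:loss} reads
\begin{align}
2L={}&1-2(vU+zZ)+\alpha(v^2U^2+z^2Z^2)\nonumber\\
&+\beta v^2Z^2+\delta z^2U^2+2\gamma\, vUzZ,\label{eq:1D}
\end{align}
with $\alpha=1+2\ep$, $\beta=3+6\ep$, $\gamma=2+7\ep$ and $\delta=1+8\ep+15\ep^2$. Put
\[
\omega=(\beta/\delta)^{1/4},\qquad \rho=\big(\alpha+\gamma+\sqrt{\beta\delta}\big)^{-1}.
\]

\begin{thm}[{\cite[Theorems~5.1 and~5.2]{LLN}}]\label{thm:1D}
The origin is a saddle with eigenvalues $1,1,-1,-1$. Apart from the origin, each leaf contains exactly eight critical points, all neutral in the normal direction.
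\begin{itemize}
\item[$A$:] Four are attractors in the leaf. Two have $z=Z=0$, $\alpha vU=1$ and $v^2-U^2=\kappa$. The other two have $v=U=0$, $\alpha zZ=1$ and $z^2-Z^2=\kappa$.
\item[$B$:] Four are saddles, with two negative eigenvalues and one positive eigenvalue. They are given by
\[
vU=\rho,\quad (z,Z)=\pm(\omega v,U/\omega),\quad (1+\omega^2)v^2-(1+\omega^{-2})U^2=\kappa .
\]
\end{itemize}
\end{thm}

\begin{proof}
The loss depends only on the $2\times2$ matrix $X=(v,z)^\top(U,Z)$. We use the following linear coordinates for $X$:
\[
s=vU+zZ,\qquad e=vU-zZ,\qquad r_\pm=\omega vZ\pm zU/\omega .
\]
Then~\eqref{eq:1D} becomes
\[
2L=1-2s+\alpha s^2+k_+r_+^2+k_-r_-^2,\qquad k_\pm=\tfrac12\big(\sqrt{\beta\delta}\pm(\gamma-\alpha)\big).
\]
Both $k_\pm$ are positive, because $\beta$ and $\delta$ exceed $\gamma-\alpha=1+5\ep$.

Where $X=0$ we have $\nabla L=-\nabla s$, which vanishes only at the origin. The linearization there is $\nabla^2s$, with eigenvalues $1,1,-1,-1$.

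Elsewhere $X$ has rank one, that is, $e^2+r_+^2=s^2+r_-^2>0$. We may therefore write
\[
(e,r_+)=\sqrt{s^2+r_-^2}\,(\cos\theta,\sin\theta).
\]
The factorizations of a rank one matrix differ by the scaling $c$ of Remark~\ref{rem:kappa}. Along them, $\kappa$ is a function of $c^2$ with positive derivative and range $\Real$. Hence each rank one matrix comes from exactly two points of each leaf, and $(s,r_-,\theta,\kappa)$ are smooth local coordinates. In these coordinates,
\[
2L=1-2s+(\alpha+k_+\sin^2\theta)s^2+(k_-+k_+\sin^2\theta)r_-^2 .
\]
The critical points are thus given by $r_-=0$, $s=(\alpha+k_+\sin^2\theta)^{-1}$ and $\sin2\theta=0$. The Hessian of $L$ at such a point is
\[
\diag\big(\alpha+k_+\sin^2\theta,\ \ k_-+k_+\sin^2\theta,\ \ k_+s^2\cos2\theta,\ \ 0\big),
\]
and its signature does not depend on the coordinates.

For $\theta=0,\pi$ we get $r_\pm=0$ and $s=|e|=1/\alpha$. These are the points $A$, with signs $(+,+,+,0)$. For $\theta=\pm\pi/2$ we get $s=2\rho$, $vU=zZ=\rho$ and $\omega vZ=zU/\omega=\pm\rho$. These are the points $B$, with signs $(+,+,-,0)$. The linearization has the opposite signs, and by Remark~\ref{rem:kappa} its kernel is normal to the leaf.
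\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The complete system is the gradient flow of the quartic polynomial~\eqref{eq:loss}, which is obtained by averaging in turn over the examples, the query and the task. The same formula makes the local analysis of both special cases short. We have not addressed the global phase portrait. Describing it for $d\ge2$ with all weights trained is a natural next question, for which~\eqref{eq:loss} is a convenient starting point.

\appendix

\section{Comparison with the Original Formulae}

Put $m=\tr M=\tr(U\Lam)$. Multiplying out $W=M+\ep(P+mI)$ gives
\begin{align*}
R={}&(1+2\ep)\tau M+(1+3\ep)\Lam M+\ep\tau(M^\top+mI),\\
Q={}&(1+3\ep)MM^\top+\ep\big[M^2+(M^\top)^2+mP+|M|^2I\big]\\
&+\ep^2\big[2P^2+2mP+(m^2+|M|^2+\tr(M^2))I\big],\\
L_M={}&v^2\Gamma M-v\Lam+(1+3\ep)aa^\top M\\
&+v\big[(1+2\ep)\tau ab^\top+(1+3\ep)\Lam ab^\top+\ep\tau ba^\top+\ep\tau(a^\top b)I\big]\\
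&+\ep\big[aa^\top M^\top+M^\top aa^\top+m\,aa^\top+(a^\top Ma)I+|a|^2M\big]\\
&+\ep^2\big[2aa^\top P+2Paa^\top+2m\,aa^\top+|a|^2P+(a^\top Pa+m|a|^2)I\big].
\end{align*}
When these are inserted in Theorem~\ref{thm:main}, the square roots of $\Lam$ pair up. For example, $\Lam^{1/2}Mb=\Lam U\Lam Z$. The result agrees term by term with equations (6)--(9) of~\cite{LLN}, that is, with Lemmas 3.2--3.5 there, except for the nine coefficients below. Vectors are written as rows, as in that paper, and all coefficients are multiplied by $N$.

\begin{center}
\begin{tabular}{llcc}
\toprule
Derivative & Term & In~\cite{LLN} & Correct\\
\midrule
$\partial L/\partial v$ & $\tau^2\,vZ^\top\Lam Z$ & $N$ & $N+2$\\
 & $\sigma\,vZ^\top\Lam Z$ & $2N+6$ & $2N+4$\\
\midrule
$\partial L/\partial z$ & $\tau\,vZ^\top\Lam U^\top\Lam$ & $2$ & $N+2$\\
 & $vZ^\top\Lam U^\top\Lam^2$ & $2N+2$ & $N+3$\\
 & $\tau\,vZ^\top\Lam U\Lam$ & $2$ & $1$\\
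\midrule
$\partial L/\partial Z$ & $\tau^2\,v^2Z^\top\Lam$ & $N+4$ & $N+2$\\
 & $\sigma\,v^2Z^\top\Lam$ & $2N+2$ & $2N+4$\\
\midrule
$\partial L/\partial U$ & $\tau\,v\Lam zZ^\top\Lam$ & $N+1$ & $N+2$\\
 & $\tau\,v\Lam Zz^\top\Lam$ & $2$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

Every term in the table vanishes when $Z=0$. When $d=1$, the terms within each block coincide and the two columns have equal sums. This is why the two special cases are unaffected.

\begin{thebibliography}{9}

\bibitem{ACDS}
K.~Ahn, X.~Cheng, H.~Daneshmand, S.~Sra, Transformers learn to implement preconditioned gradient descent for in-context learning, Advances in Neural Information Processing Systems 36 (2023). arXiv:2306.00297.

\bibitem{BH}
R.~Bai, H.~Huang, Solvable dynamical model of in-context learning, arXiv:2611.00921 (2026).

\bibitem{DHL}
S.~S.~Du, W.~Hu, J.~D.~Lee, Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced, Advances in Neural Information Processing Systems 31 (2018).

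\bibitem{LLN}
S.~Lu, Y.~Lu, T.~Nowicki, Dynamical behaviors of the gradient flows for in-context learning, arXiv:2412.16683 (2024).

\bibitem{MHM}
A.~Mahankali, T.~B.~Hashimoto, T.~Ma, One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention, arXiv:2307.03576 (2023).

\bibitem{Stroock}
D.~W.~Stroock, Homogeneous chaos revisited, in: S\'eminaire de Probabilit\'es XXI, Lecture Notes in Mathematics 1247, Springer, 1987.

\bibitem{ZFB}
R.~Zhang, S.~Frei, P.~L.~Bartlett, Trained transformers learn linear models in-context, Journal of Machine Learning Research 25 (2024). arXiv:2306.09927.

\bibitem{ZWB}
R.~Zhang, J.~Wu, P.~L.~Bartlett, In-context learning of a linear transformer block: benefits of the MLP component and one-step GD initialization, arXiv:2402.14951 (2024).

\end{thebibliography}

\end{document}
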